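\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Sharp Subpacketization Exponents for Near-Optimal Placement Delivery Arrays with Memory Ratio $1/q$ or Small Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $K$ users and memory ratio $\mu$, the Maddah-Ali--Niesen (MN) scheme has coded caching gain $t+1$, where $t=\mu K$, and splits each file into $\binom Kt$ packets. We ask how small the subpacketization $F$ can be when the gain is lowered to $t+1-d$. The minimum is taken over all placement delivery arrays (PDAs), which describe identically uncoded placement with one-shot delivery. We determine it up to a factor $e^{o(t)}$ in two regimes. First, for a fixed integer $q\geq2$, $\mu\in\{1/q,1-1/q\}$ and fixed real $d\in(0,1]$, the optimal exponent of $F$ is the linear interpolation between those of the MN scheme and the partition scheme. Second, for small caches the minimum is $F=\exp\big(t(\ln\frac1\mu+1-d+o(1))\big)$. This holds for every integer $d\geq1$ with $\mu\leq\lceil\ln K\rceil^{-25d}$, provided that $t\geq\lceil\ln K\rceil^{30}$. In that range each unit of gain given up divides $F$ by $e^{(1+o(1))t}$, so the new arrays with $d\geq2$ are exponentially smaller than the partition scheme. One entropy inequality gives the converse in both regimes. As a consequence, we determine the asymptotically optimal interpolation between the Kneser graph and the hypercube among Ruzsa--Szemer\'edi graphs. This answers a question of Fox, Huang and Sudakov in the form recently posed by Jin, Xiao, Li and Xiao.
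\end{abstract}

\section{Introduction}
In a cache-aided network, users store parts of a library before their requests are known. Coded caching, introduced by Maddah-Ali and Niesen (MN) \cite{MN}, arranges these parts so that one coded packet is useful to many users at once. Its main cost is that every file must be split into a very large number of packets. Cheng, Huang, Wu and Wang \cite{CHWW} asked for the smallest load that is possible with a prescribed number of packets. We answer this question at the level of exponents in two ranges of parameters where the load is close to optimal.

\subsection{Centralized coded caching system}
A server holds $N\geq K$ files and is connected to $K$ users by a noiseless shared link. Each user can store $M=\mu N$ files, and we write $t=\mu K$. We use the model of \cite{CHWW}.
\begin{itemize}
\item {\bf Placement phase:} Every file is split into $F$ equal packets. Each user stores at most $\mu F$ packets of every file, uncoded and with the same indices for all files.
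\item {\bf Delivery phase:} Each user requests a file, and the server sends $S$ sums of requested packets. A user decodes each missing packet from its cache and a single sum. The load is $R=S/F$.
\end{itemize}
These schemes are described by placement delivery arrays (PDAs) \cite{YCTC}, \cite[Lemma 2]{CHWW}, and all our statements on caching concern PDAs. For a real number $d\in[0,t]$, put
\[
R_d=\frac{K-t}{t+1-d}.
\]
This is the load of a scheme that uses its full cache and whose transmissions serve $t+1-d$ users on average. No PDA has load below $R_0$. We define $F^*(K,\mu,d)$ as the least $F$ for which there is a PDA with $K$ users, memory ratio at most $\mu$ and load at most $R_d$, and as $\infty$ if there is none. Inverting this function gives the trade-off between load and subpacketization.

\subsection{Prior Work}
For integer $t$, the MN scheme has $d=0$ and $F=\binom Kt$. Its load is optimal under uncoded placement \cite{WTP,YMA}, and its subpacketization is the smallest among regular PDAs with that load \cite{YCTC}. For $\mu\in\{1/q,1-1/q\}$, the partition scheme of \cite{YCTC} has $d=1$ and $F=q^{K/q-1}$. Thus giving up one unit of gain saves an exponential factor.

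To our knowledge, no scheme was known for $0<d<1$ with an exponent below that of the MN scheme. Memory sharing between the two schemes does not give one, since it retains all the MN packets. For a fixed integer $d\geq2$ and $\mu=1/q$, the schemes from linear codes in \cite{TR} have $F\geq q^{t-d}$, so they keep the exponent of the partition scheme. Much smaller subpacketizations are available at the price of at least a constant fraction of the gain. Examples come from hypergraphs \cite{SZG} and from Ruzsa--Szemer\'edi graphs \cite{STD,FLN,GKK}.

On the converse side, \cite{CHWW} bounds the load of a given placement by ordering the users and adding the sizes of successive intersections of their uncached sets. That bound is evaluated there for the placements of the partition and bipartite graph schemes. Its minimum over all placements is stated there, but is computed only in small examples.

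For $\mu=1/2$ the problem has been studied in graph theory. Fox, Huang and Sudakov \cite{FHS} considered graphs on $n$ vertices that decompose into $T$ induced matchings of size $r\geq n/4$. The Kneser graph has $r=\frac n4(1+\frac1T)$ and $T\sim\log_2n$, and corresponds to the MN scheme. The hypercube has $r=n/4$ and $T=2\log_2n$, and corresponds to the partition scheme. They proved $T\leq(6+o(1))\log_2n$ for $r=n/4$ and asked for graphs that bridge the two examples. Jin, Xiao, Li and Xiao \cite{JXLX} recently proved the sharp bound $T\leq2\log_2n+2$, which gives the exponent of $F^*$ at the point $\mu=1/2$, $d=1$. They asked for which $c\in(1,2]$ one can have both $T\sim c\log_2n$ and $r-n/4=\Omega(n/\log n)$.

\subsection{Contribution and Organization}
Let $h$ be the binary entropy function in nats. We prove a lower bound on $F^*$ that holds for all placements (Theorem \ref{th-lower}), and we give constructions that meet it. Together they show that
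\begin{equation}\label{eq-law}
\ln F^*(K,\mu,d)=Kh(\mu)-d\,(K-t)\ln\frac1{1-\mu}+o(t)
\end{equation}
in each of the following cases.
\begin{itemize}
\item The ratio $\mu=1/q$ is fixed, where $q\geq2$ is an integer, and $d\in(0,1]$ is a fixed real number (Theorem \ref{th-fixed}, which also treats $\mu=1-1/q$). So the exponents of the MN and partition schemes can be averaged, and no PDA does better. The case $q=2$ answers the question of \cite{FHS,JXLX} with the sharp constant (Corollary \ref{co-RS}).
\item The loss $d$ is a positive integer, $\mu\leq\lceil\ln K\rceil^{-25d}$ and $t\geq\lceil\ln K\rceil^{30}$ (Theorem \ref{th-small}). This includes every fixed integer $d\geq1$ when $\mu=K^{-\alpha}$ with fixed $0<\alpha<1$. Here the saving that the partition scheme obtains from the first unit of gain is obtained again from every further unit.
\end{itemize}
The constructions are asymptotic existence results. We do not determine the exponent for fixed $\mu$ and $d>1$.

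Section \ref{sec-pre} recalls PDAs and reduces their construction to a comparison of two random sets. Section \ref{sec-lower} proves the lower bound and states the tightness results. Sections \ref{sec-fixed} and \ref{sec-small} prove those results, and Section \ref{sec-conc} concludes. Three auxiliary proofs are in the appendices.

\emph{Notations:} We write $[K]=\{1,\ldots,K\}$ and $B-k=B\setminus\{k\}$. A \emph{down-set} is a family of sets closed under taking subsets. Entropy $H$ and relative entropy $\KL$ are in nats. The all-one vector is $\one$, and $\one_e$ is the $e$-th unit vector.

\section{Preliminaries}\label{sec-pre}
\subsection{Placement Delivery Array}
\begin{definition}[\cite{YCTC}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array of stars and symbols from $[S]$ with the following properties.
\begin{itemize}
\item[C1.] Every column contains $Z$ stars.
\item[C2.] Every symbol is used.
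\item[C3.] If distinct cells $(x,k)$ and $(x',k')$ hold the same symbol, then $(x,k')$ and $(x',k)$ hold stars.
\end{itemize}
Its memory ratio is $Z/F$ and its load is $S/F$.
\end{definition}

Rows are packet indices, columns are users, and symbols are transmissions. Let $C_x$ be the set of columns with a star in row $x$, and let $G_y$ be the set of columns containing symbol $y$. Condition C3 says that no symbol is repeated in a column, and that
\begin{equation}\label{eq-contain}
G_y-k\subseteq C_x\quad\text{whenever cell $(x,k)$ holds $y$.}
\end{equation}
It is preserved when we delete columns or replace symbols by stars. Unused symbols are always discarded.

\subsection{Relations Between Random Sets and PDAs}
Our constructions specify only the distribution of $C_x$ for a random row and of $G_y$ for a random symbol. The next lemma turns such a pair into an array. When the two distributions coincide, its hypothesis is a form of negative dependence \cite{Pem}.

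\begin{lemma}\label{le-round}
Let $C$ and $G$ be random subsets of $[K]$, let $\cA$ be a family of subsets, and let $R>0$ and $0<\epsilon<1$. Suppose that $\Pr(C\notin\cA)\leq\epsilon$ and $\Pr(G\notin\cA)\leq\epsilon$. Suppose also that for every $k$ we have $\Pr(k\in C)\leq(1+\epsilon)\mu$, and
\begin{equation}\label{eq-hall}
\Pr(C\in\cD)\leq R\,\Pr(k\in G,\ G-k\in\cD)+\epsilon
\end{equation}
for every down-set $\cD$ of subsets of $[K]-k$. Then there is a PDA with $F=\lceil|\cA|/\epsilon\rceil$, memory ratio at most $\mu$, and load at most $R+(R+5)K\epsilon$.
\end{lemma}
\begin{proof}
For each $B\in\cA$, create $\lfloor(1-\epsilon)F\Pr(C=B)\rfloor$ rows with star set $B$, and $\lceil RF\Pr(G=B)\rceil$ symbols with label $B$. Complete the array to $F$ rows by adding at most $3\epsilon F$ extra rows without stars. Each column has at most $\mu F$ stars, and there are at most $(R+\epsilon)F$ symbols.

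Fix $k$. Join a non-extra row $x$ with $k\notin C_x$ to every symbol whose label $B$ satisfies $k\in B$ and $B-k\subseteq C_x$. Given a set of such rows, let $\cD$ be the down-set generated by their star sets. There are at most $F\Pr(C\in\cD)$ of these rows. They have at least $RF(\Pr(k\in G,\ G-k\in\cD)-\epsilon)$ neighbors. By \eqref{eq-hall} and the deficiency form of Hall's theorem, some matching misses at most $(R+1)\epsilon F$ rows.

Write the matched symbols in column $k$, and give each remaining empty cell a new symbol of its own. This adds at most $(R+4)\epsilon F$ symbols per column, and \eqref{eq-contain} holds. Finally, replace symbols by stars until all columns have the same number of stars.
\end{proof}

\section{A Lower Bound on $F^*$ and Its Tightness}\label{sec-lower}
For $R>0$ and an integer $\delta\geq0$, define
\[
J_R(\delta)=\int_0^1\ln\big(1+Ru^{\delta-1}\big)\,du,
\]
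and extend $J_R$ to real arguments by linear interpolation. The integrand is convex and decreasing in $\delta$, and increasing in $R$. Hence $J_R$ has the same properties. Direct integration gives
\begin{equation}\label{eq-J}
J_R(0)=(1+R)\ln(1+R)-R\ln R,\qquad J_R(1)=\ln(1+R),\qquad J_R(\delta)\geq\ln R+1-\delta .
\end{equation}

\begin{theorem}\label{th-lower}
For $K\geq2$, $0<\mu\leq1/2$ and $0\leq d\leq t$,
\[
\ln F^*(K,\mu,d)\geq(t+1-d)\,J_{R_0}(d)-O(\varepsilon),\qquad
\varepsilon=\sqrt{t(d+1)\ln K}+(d+1)\ln K,
\]
where the implied constant is absolute.
\end{theorem}

The proof reveals the elements of a random set in random order. This method is due to Radhakrishnan \cite{Rad}. Its form with continuous times appears in \cite{LL}, and \cite{JXLX} applies random-order exposure to induced matchings. Here we reveal only the users that belong to the set, and we predict rows and symbols by one common rule.

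Give the users independent uniform times $U_k\in[0,1]$, and put $B_p=\{k\in B:U_k<p\}$. For a distribution $w$ on subsets of $[K]$, and for $k\notin T$, let
\[
\Gamma^w_p(T)=\sum_{B\supseteq T}w(B)(1-p)^{|B\setminus T|},\qquad
\lambda^w_k(p,T)=\frac{\Gamma^w_p(T\cup\{k\})}{\Gamma^w_p(T)} .
\]
If $B$ has law $w$, then $(1-p)\lambda^w_k(p,T)=\Pr(k\in B\mid B_p=T)$. For a set $B$ with $w(B)>0$, and for $k\in B$, define
\[
m^w_k(B)=(1-U_k)\,\lambda^w_k(U_k,B_{U_k})\in(0,1],\qquad
\Lambda^w(B)=\int_0^1\sum_{k\notin B_p}\lambda^w_k(p,B_p)\,dp .
\]
The following lemma is proved in Appendix \ref{app-expose}.

\begin{lemma}\label{le-expose}
Let $B$ have law $v$ and be independent of the times. Suppose that $\kappa=\KL(v\|w)$ is finite, and put $\Xi=\kappa+\sqrt{2\kappa\,\E|B|}$. Then
\[
H(v)=-\E\sum_{k\in B}\ln m^v_k(B),\qquad
\E\sum_{k\in B}\Big|\ln\frac{m^w_k(B)}{m^v_k(B)}\Big|\leq\Xi,\qquad
\E\Lambda^w(B)\leq\E|B|+2\Xi .
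\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-lower}]
Take a PDA with $Z\leq\mu F$ and $R=S/F\leq R_d$. We write $\avg_x$ and $\avg_y$ for uniform averages over rows and symbols. Let $t'\leq t$ and $V_C$ be the mean and variance of $|C_x|$ over the rows. Let $g$ and $V_G$ be the mean and variance of $|G_y|$ over the symbols. Then $R=(K-t')/g$, so $g\geq t+1-d$.

\emph{Step 1: A random cell.} Choose a non-star cell $(x,k)$ uniformly, and let $y$ be its symbol. Put $C=C_x$, $G=G_y$, $I=G-k$ and $D=C\setminus I$. By \eqref{eq-contain}, $|D|=|C|-|G|+1$. Rows are chosen with weights $K-|C_x|$, and symbols with weights $|G_y|$. Therefore $\E|C|=t'-V_C/(K-t')$ and $\E|G|=g+V_G/g$, which gives
\begin{equation}\label{eq-var}
\E|D|+\frac{V_C}{K-t'}+\frac{V_G}{g}=t'+1-g\leq d .
\end{equation}
In particular $t+1-d\leq g\leq t'+1$ and $R_0\leq R\leq K$. This step does not use $\mu\leq1/2$.

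Let $\nu$ be the law of $C_x$ for a uniform row, let $\sigma$ be the law of $G_y$ for a uniform symbol, and put $w=(\nu+\sigma)/2$. We omit the superscript $w$ from now on. Both $\KL(\nu\|w)$ and $\KL(\sigma\|w)$ are at most $\ln2$. So Lemma \ref{le-expose} gives
\begin{equation}\label{eq-two}
\ln S\geq H(\sigma)\geq\avg_y\E\sum_{j\in G_y}\big(-\ln m_j(G_y)\big)-O(\varepsilon),\qquad
\avg_x\E\Lambda(C_x)\leq t+O(\varepsilon).
\end{equation}

\emph{Step 2: Rows are almost as predictable as symbols.} For a fixed set $B$, let $\Phi(B)=\E\sum_{j\in B}m_j(B)\in[0,|B|]$. We claim that
\begin{equation}\label{eq-transfer}
\avg_y\Phi(G_y)\leq\avg_x\Phi(C_x)+O(\varepsilon).
\end{equation}
Consider the random cell, and let $Q=(k,D)$. Encoding $D$ as a list followed by a stop mark shows that $H(Q)\leq\ln K+(d+1)\ln(K+1)$. Let $v_Q$ and $v'_Q$ be the conditional laws of $C$ and $G$ given $Q$. The unconditional laws of $C$ and $G$ are at most $2Kw$ pointwise. Hence $\E\KL(v_Q\|w)$ and $\E\KL(v'_Q\|w)$ are both at most $H(Q)+\ln(2K)$.

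Given $Q$, each of $C$ and $G$ is obtained from $I$ by adjoining a fixed set. Adjoining a fixed set multiplies the numerator and denominator of $\lambda_j$ by the same factor. Thus $m^{v_Q}_j(C)=m_j^{v'_Q}(G)$ for all $j\in I$. Now apply Lemma \ref{le-expose} to $v_Q$ and to $v'_Q$, and average over $Q$ by Cauchy--Schwarz. Since $\E|C|,\E|G|\leq t+1$, and $|a-b|\leq|\ln(a/b)|$ for $a,b\in(0,1]$, we obtain
\[
\E\Phi(G)-\E\Phi(C)\leq1+\E\sum_{j\in I}|m_j(G)-m_j(C)|=O(\varepsilon).
\]
It remains to remove the weights. By \eqref{eq-var} and $t'\leq K-t'$,
\begin{align*}
\avg_y\Phi(G_y)-\E\Phi(G)&=\avg_y\Phi(G_y)\frac{g-|G_y|}{g}\leq\sqrt{V_G}\leq\sqrt{d(t+1)},\\
\E\Phi(C)-\avg_x\Phi(C_x)&=\avg_x\Phi(C_x)\frac{t'-|C_x|}{K-t'}\leq\frac{t'\sqrt{V_C}}{K-t'}\leq\sqrt{dt}.
\end{align*}
This proves \eqref{eq-transfer}.

\emph{Step 3: Summing over cells.} Fix a non-star cell, condition on $U_k=p$, and put $u=1-p$. Then $m_k(G)=u\lambda_k(p,I_p)$. The inequality $\ln z\leq z-1$, with $z=(1+Ru^{|D|-1})m_k(G)$, gives
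\[
-\ln m_k(G)\geq\ln\big(1+Ru^{|D|-1}\big)+1-m_k(G)-Ru^{|D|}\lambda_k(p,I_p).
\]
The event $D_p=\emptyset$ has probability $u^{|D|}$, is independent of $I_p$, and implies $C_p=I_p$. Hence $u^{|D|}\E\lambda_k(p,I_p)\leq\E\lambda_k(p,C_p)$. Moreover, for a fixed row,
\[
\sum_{j\notin C}\int_0^1\E\lambda_j(p,C_p)\,dp=\E\Lambda(C)-\Phi(C).
\]
Indeed, each $j\in C$ is still unrevealed at time $p$ with probability $1-p$, so it contributes $\E m_j(C)$ to $\E\Lambda(C)$.

Integrate over $p$, sum over all $gS$ non-star cells, and divide by $S=RF$. The result is
\[
\avg_y\E\sum_{j\in G_y}\big(-\ln m_j(G_y)\big)\geq g\,\E J_R(|D|)+g-\avg_y\Phi(G_y)-\avg_x\E\Lambda(C_x)+\avg_x\Phi(C_x).
\]
By Jensen's inequality and \eqref{eq-var}, $\E J_R(|D|)\geq J_{R_0}(d)$. The theorem now follows from \eqref{eq-two}, \eqref{eq-transfer}, $g\geq t+1-d$ and $F\geq S/K$.
\end{proof}

The bound is tight in the following two regimes.

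\begin{theorem}\label{th-fixed}
Fix an integer $q\geq2$, a ratio $\mu\in\{1/q,1-1/q\}$ and a real number $d\in(0,1]$. Then
\[
\lim_{K\to\infty}\frac{\ln F^*(K,\mu,d)}{K}=(1-d)\,h(1/q)+d\,\frac{\ln q}{q}.
\]
\end{theorem}

\begin{theorem}\label{th-small}
Let $K$ be larger than an absolute constant, and put $L=\lceil\ln K\rceil$. Let $d\geq1$ be an integer, and suppose that $\mu\leq L^{-25d}$ and $t=\mu K\geq L^{30}$. Then, with an absolute implied constant,
\[
\ln F^*(K,\mu,d)=t\Big(\ln\frac1\mu+1-d+O(1/L)\Big).
\]
\end{theorem}

\begin{remark}
Theorem \ref{th-fixed} determines the optimal load for all exponents between those of the two classical schemes. Fix $\mu\in\{1/q,1-1/q\}$ and $c$ with $\frac{\ln q}q<c<h(1/q)$. By monotonicity in $d$, the least load of a PDA with $F\leq e^{cK}$ is
\[
\frac{K-t}{t+1-d+o(1)},\qquad\text{where}\quad d=\frac{h(1/q)-c}{h(1/q)-(\ln q)/q}.
\]
\end{remark}

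The following example shows the mechanism behind Theorem \ref{th-small}.

\begin{example}\label{ex-perm}
Let the users be the $n^2$ edges of the complete bipartite graph $K_{n,n}$, where $n\geq2$. Let the rows be its perfect matchings, with $C_x=x$, and let the symbols be its matchings with $n-1$ edges. For $k\notin x$, the symbol in cell $(x,k)$ is obtained from $x$ by adding $k$ and deleting the two edges that meet $k$. A symbol $y$ and an edge $k\in y$ determine $x$, so this is an $(n^2,n!,(n-1)!,n\cdot n!)$ PDA. It has $t=n$, $\mu=1/n$ and $d=2$. Its subpacketization $n!$ is smaller than the $n^{n-1}$ of the partition scheme by a factor $e^{n-o(n)}$.
\end{example}

For $0\leq\theta<1$, let $n(T,\theta)$ be the least $n$ such that the edges of some graph on $n$ vertices can be partitioned into $T$ induced matchings, each with at least $\frac n4(1+\frac\theta T)$ edges. The next statement is proved in Appendix \ref{app-RS}.

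\begin{corollary}\label{co-RS}
For fixed $\theta\in[0,1)$, we have $\log_2n(T,\theta)=\big(\frac{1+\theta}2+o(1)\big)T$ as $T\to\infty$. Consequently, graphs with $T\sim c\log_2n$ induced matchings of size $n/4+\Omega(n/\log n)$ exist for every $c\in(1,2)$, and do not exist for $c=2$.
\end{corollary}

\section{The Proof of Theorem \ref{th-fixed}}\label{sec-fixed}
\subsection{The Converse}
For $\mu=1/q$ we have $R_0\to q-1$. By \eqref{eq-J}, $J_{q-1}(0)=q\,h(1/q)$ and $J_{q-1}(1)=\ln q$. So Theorem \ref{th-lower} gives the required lower bound.

For $\mu=1-1/q$, we pass to the conjugate array \cite{CJTY}. Put $x$ in cell $(y,k)$ whenever the original array has $y$ in cell $(x,k)$, and put stars elsewhere. Condition \eqref{eq-contain} says that $G_y\cap([K]\setminus C_x)=\{k\}$, which is unchanged by this exchange. So the conjugate is a PDA with $S$ rows and at most $F$ symbols.

In the notation of Step 1 above, its memory ratio is $\mu'=(K-g)/K$, where $t+1-d\leq g\leq t+1$. Hence $1/q-1/K\leq\mu'\leq1/q$. Its load is at most
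\[
\frac FS=\frac g{K-t'}\leq\frac{K-\mu'K}{\mu'K+1-d}.
\]
Theorem \ref{th-lower} therefore gives the required bound for $S$, and $F\geq S/K$.

\subsection{Selection of a Block Distribution}
We shall use many blocks of users, each behaving either like the partition scheme or like independent caching. Block products appear in \cite{WCWC}. Two features are specific to our construction: the behavior of a block is random, and the total size of the set is constrained.

Fix $\theta_0\in(1-d,1)$ and a multiple $b$ of $q$. Divide $[b]$ into groups of size $q$. Let $\pi_1$ be the law of a set that contains exactly one uniformly chosen element of each group, independently. If $\mu=1-1/q$, take the complement of this set. Identifying a set $X\subseteq[b]$ with its indicator vector, put
\[
\pi_2(X)=\mu^{|X|}(1-\mu)^{b-|X|}\Big(1-\kappa\sum_{i<j}(X_i-\mu)(X_j-\mu)\Big),\qquad
\pi=(1-\theta_0)\pi_1+\theta_0\pi_2 .
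\]
Here $0<\kappa<b^{-2}$ is chosen so that
\[
\theta:=\theta_0\big(1-\kappa(b-1)\mu(1-\mu)\big)>1-d .
\]
The laws $\pi_1$ and $\pi_2$ have all marginals equal to $\mu$. The law $\pi$ has full support and is invariant under a transitive group of permutations of $[b]$. Also,
\begin{equation}\label{eq-block}
H(\pi)\leq\ln2+b\Big((1-\theta_0)\frac{\ln q}q+\theta_0h(\mu)\Big).
\end{equation}

Fix $k\in[b]$. We use superscripts $0$ and $1$ for the laws of $X-k$ given $k\notin X$ and given $k\in X$. A sample from $\pi_1^0$ can be obtained by adding one element to a sample from $\pi_1^1$. Hence $\pi_1^0(\cD)\leq\pi_1^1(\cD)$ for every down-set $\cD$. For $\pi_2$,
\[
\pi_2^1(\cD)-\pi_2^0(\cD)=-\kappa\sum_{j\neq k}\operatorname{Cov}(1_{\cD},X_j),
\]
where the covariances are taken under independent Bernoulli$(\mu)$ coordinates. The right side is positive unless $\cD$ is empty or contains all subsets of $[b]-k$. So $\pi^0(\cD)<\pi^1(\cD)$ for every nontrivial down-set. There are finitely many down-sets, so some $\gamma>0$ has the following property.
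\begin{itemize}
\item[(P)] The inequality $\pi^0(\cD)\leq\pi^1(\cD)$ remains true for all down-sets after each of the two laws is multiplied by any positive function with $\max/\min\leq e^{\gamma b}$ and renormalized.
\end{itemize}

Let $V_0$ and $V_1$ be independent, with the laws of $|X|$ given $k\notin X$ and given $k\in X$ under $\pi$. These laws do not depend on $k$. The two conditional means of $|X|$ are equal under $\pi_1$, and they differ by $1-\kappa(b-1)\mu(1-\mu)$ under $\pi_2$. Therefore $\E V_1-\E V_0=\theta$.

\subsection{Selection of the Rows and Symbols}
Let $n=\lceil K/b\rceil$ and $K'=nb$, and divide $[K']$ into $n$ blocks. For a real constant $z$ to be chosen, put
\[
\omega(j)=e^{-\gamma|j-\mu K'-z|},\qquad\alpha(j)=\E\,\omega(j+V_1),\qquad\beta(j)=\E\,\omega(j+V_0).
\]

\begin{construction}
Let $C$ and $G$ be random subsets of $[K']$ with
\[
\Pr(C=B)\propto\pi^{\otimes n}(B)\,\alpha(|B|),\qquad
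\Pr(G=B)\propto\pi^{\otimes n}(B)\,\beta(|B|).
\]
\end{construction}

Fix a user $k$. Given $k\notin C$, the part of $C$ outside the block of $k$ equals $B'$ with probability proportional to
\[
\pi^{\otimes(n-1)}(B')\,\E\,\alpha(|B'|+V_0)=\pi^{\otimes(n-1)}(B')\,\E\,\omega(|B'|+V_0+V_1).
\]
Given $k\in G$, the outside part of $G$ has exactly the same law. Given also that the outside part is $B'$, the inside parts of $C$ and $G-k$ have laws $\pi^0$ and $\pi^1$, reweighted by $\alpha$ and $\beta$. These weights change by a factor of at most $e^\gamma$ per element. Sections of down-sets are down-sets, so (P) yields
\[
\Pr(C\in\cD\mid k\notin C)\leq\Pr(G-k\in\cD\mid k\in G).
\]
By symmetry between the users, \eqref{eq-hall} holds without an error term, with $R=(K'-\E|C|)/\E|G|$.

We next compute the means. Under $\pi^{\otimes n}$, the local limit theorem for lattice distributions \cite{Dur} shows that $\sqrt n\,\Pr(|B|=\mu K'+j)$ is uniformly bounded. It also shows that, for each fixed integer $j$, this quantity tends to a positive limit independent of $j$. By dominated convergence,
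\[
\E|C|-\mu K'\to a(z)-\E V_1,\qquad\E|G|-\mu K'\to a(z)-\E V_0,\qquad
a(z)=\frac{\sum_{j\in\mathbb Z}je^{-\gamma|j-z|}}{\sum_{j\in\mathbb Z}e^{-\gamma|j-z|}} .
\]
The function $a$ is continuous and satisfies $a(z+1)=a(z)+1$. So for any $\zeta>0$ we can choose $z$ with $a(z)=\E V_1-\zeta$. Then, for large $K$, we have $\Pr(k\in C)\leq\mu$ and
\[
R=\frac{(1-\mu)K'+\zeta+o(1)}{\mu K'+\theta-\zeta+o(1)} .
\]
Since $\theta>1-d$, every sufficiently small $\zeta$ gives $R\leq R_d-\Omega(1/K)$.

Let $\cA=\{B:\pi^{\otimes n}(B)\geq e^{-n(H(\pi)+\zeta)}\}$, so that $|\cA|\leq e^{n(H(\pi)+\zeta)}$. By Hoeffding's inequality, the complement of $\cA$ has $\pi^{\otimes n}$-probability $e^{-\Omega(n)}$. By the local limit theorem, the densities of $C$ and $G$ with respect to $\pi^{\otimes n}$ are $O(\sqrt n)$. So Lemma \ref{le-round} applies with $\epsilon=K^{-3}$, and it adds only $O(K^{-2})$ to the load. After deleting $K'-K$ columns, we obtain
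\[
\limsup_{K\to\infty}\frac{\ln F^*(K,\mu,d)}K\leq\frac{H(\pi)+\zeta}b .
\]
Use \eqref{eq-block}, and let $\zeta\to0$, $b\to\infty$ and $\theta_0\to1-d$. This completes the proof. \hfill$\square$

\section{The Proof of Theorem \ref{th-small}}\label{sec-small}
The hypotheses imply $3d\leq L$. The converse follows from Theorem \ref{th-lower} and \eqref{eq-J}, because $\ln R_0=\ln(1/\mu)+O(\mu+1/t)$ and $\varepsilon=O(t/L)$.

For the construction, we generalize Example \ref{ex-perm}. Each user gets $d$ labels, and a cache set must avoid repeated labels. Each of these $d$ constraints saves a factor of about $e^t$ and forces the deletion of about one user when a new user is added. Global constraints would need $K\geq t^d$. We therefore impose them only within small classes, and we correlate the numbers of selected users so that \eqref{eq-hall} still holds.

We call a quantity \emph{negligible} if it is $O(K^{-j})$ for every fixed $j$, uniformly in all the other parameters.

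\subsection{Selection of the Users and Labels}
Put
\begin{gather*}
\eta=L^{-2},\qquad\Delta=L^8,\qquad s=L^{17},\qquad b=\Delta s=L^{25},\\
\ell=\Big\lfloor\frac{(1-6\eta)s}{\mu b^d}\Big\rfloor,\qquad\Omega=\ell b^d,\qquad a=\mu\Omega,\qquad
v=\Big\lceil\frac K{\Delta\Omega}\Big\rceil,\qquad m=v\Delta .
\end{gather*}
Since $\mu b^d\leq1$, we have $(1-6\eta)s-1<a\leq(1-6\eta)s$. We construct an array for $K'=m\Omega\geq K$ users. Its parameter $t'=\mu K'=ma$ satisfies $t\leq t'\leq t+L^{25}\leq(1+\eta)t$. In particular, $K'\leq2K$ and $m\geq L^{13}$.

Let $\cE$ be a set of $m$ \emph{types}. The following proposition is proved in Appendix \ref{app-part}.

\begin{proposition}\label{pro-part}
There are partitions $\Pi_1,\ldots,\Pi_d$ of $\cE$ into classes of size $\Delta$ with the following property. Let $\Delta A_{ej}$ be the number of these partitions in which $e$ and $j$ share a class. Then $\mathbf A\one=d\one$, and $\mathbf x^{\top}\mathbf A\mathbf x\leq(1+\eta)\|\mathbf x\|_2^2$ for all $\mathbf x\perp\one$.
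\end{proposition}

The users are the tuples $(e,c_0,c_1,\ldots,c_d)\in\cE\times[\ell]\times[b]^d$. Let $s_0=(1-5\eta)s$, which is an integer.

\begin{construction}
For $\bn\in\{0,\ldots,s_0\}^{\cE}$, create $n_e$ items of each type $e$. Give the items independent uniform labels $c_0\in[\ell]$. Independently for each $i\in[d]$ and each class of $\Pi_i$, give the items whose types lie in that class distinct labels $c_i\in[b]$, uniformly at random. This is possible because $\Delta s_0<b$. The labeled items are distinct users, and they form the random set $B(\bn)$.
\end{construction}

Fix a user $k=(e,c_0,\ldots,c_d)$ and a down-set $\cD$ of sets avoiding $k$. Define $B_k(\bn)$ in the same way as $B(\bn)$, except that for each $i\in[d]$ the label $c_i$ is forbidden in the class of $\Pi_i$ containing $e$. Put $f(\bn)=\Pr(B_k(\bn)\in\cD)$. Deleting an item shows that $f$ is nonincreasing in each coordinate. Extend $f$ to $\mathbb Z^{\cE}$ by moving each coordinate to the nearest point of $[0,s_0]$.

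Each item of type $e$ equals $k$ with probability $1/\Omega$. Given this event, the other items form a copy of $B_k(\bn-\one_e)$. Therefore
\begin{equation}\label{eq-in}
\Pr\big(k\in B(\bn),\ B(\bn)-k\in\cD\big)=n_ef(\bn-\one_e)/\Omega .
\end{equation}

Next, for each $i\in[d]$, delete from $B(\bn)$ the item that carries the label $c_i$ in the class of $\Pi_i$ containing $e$, if there is one. For each type $j$ in that class, this item has type $j$ with probability $n_j/b\leq(1-5\eta)/\Delta$. These choices are independent for different $i$. Given which items carry these labels, the surviving items form a copy of $B_k(\bn')$, where $\bn'$ counts them by type. They also form a subset of $B(\bn)-k$.

Let $\mathbf V=\sum_i\mathbf V_i$, with independent terms. Here $\mathbf V_i=\one_j$ with probability $(1-5\eta)/\Delta$ for each $j$ in the class of $\Pi_i$ containing $e$, and $\mathbf V_i=0$ otherwise. We can couple so that $\bn'\geq\bn-\mathbf V$. Hence $\Pr(B(\bn)-k\in\cD)\leq\E f(\bn-\mathbf V)$. Subtracting \eqref{eq-in} gives
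\begin{equation}\label{eq-out}
\Pr\big(B(\bn)\in\cD\big)\leq\E f(\bn-\mathbf V)-n_ef(\bn-\one_e)/\Omega .
\end{equation}
Note that $\E V_j=(1-5\eta)A_{ej}$ for each coordinate $j$, and that the law of $\mathbf V$ does not depend on $\bn$.

\subsection{Selection of the Counts}
Put $\zeta=(1-4\eta)d-1+2\eta$ and
\[
\boldsymbol\Sigma=(1-\eta)\mathbf I-(1-4\eta)\mathbf A+\frac\zeta m\one\one^{\top}.
\]
Then $\boldsymbol\Sigma\one=\eta\one$. By Proposition \ref{pro-part}, the other eigenvalues are at least $1-\eta-(1-4\eta)(1+\eta)\geq\eta$. So $\boldsymbol\Sigma\succeq\eta\mathbf I$. Define
\[
\gamma=\frac{\zeta+\eta}{(1-\mu)m},\qquad a'=a-\gamma,\qquad\kappa=\frac\mu a+\frac{1-\mu}{a'} .
\]
We have $|\zeta|\leq d$, $|\zeta+\eta|\leq d$, $|m\gamma|\leq2d$ and $1/s\leq\kappa\leq2/s$. Moreover,
\begin{equation}\label{eq-margin}
m\gamma\leq\zeta+\eta+2\mu d\leq d-1-\eta/2 .
\end{equation}

Let $\mathbf Y$ be a centered Gaussian vector with covariance $\boldsymbol\Sigma/\kappa$. Let $\mathbf U$ be uniform on $[0,1)^{\cE}$ and independent of $\mathbf Y$. Rounding each coordinate, define
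\[
\bn^C=\lfloor a\one+\mathbf Y+\mathbf U\rfloor,\qquad\bn^G=\lfloor a'\one+\mathbf Y+\mathbf U\rfloor .
\]
Call a count vector \emph{good} if all its entries lie in $[(1-7\eta)s,s_0]$. Each coordinate of $\mathbf Y$ has variance at most $2s$, while $\eta s=L^{15}$. So both count vectors are good except with negligible probability. By Cauchy--Schwarz, the exceptional event also contributes negligibly to the expectations below.

Set $C=B(\bn^C)$ and $G=B(\bn^G)$ when the respective count vectors are good, and use the empty set otherwise. Since $\E n^C_e=a$, we have $\Pr(k\in C)=\mu(1+\text{negligible})$.

\begin{lemma}\label{le-compare}
Up to a negligible additive error,
\[
\E f(\bn^C-\mathbf V)\leq\frac\mu a\,\E\big[n^C_ef(\bn^C-\one_e)\big]+\frac{1-\mu}{a'}\,\E\big[n^G_ef(\bn^G-\one_e)\big].
\]
\end{lemma}
\begin{proof}
Let $\bar f(\mathbf y)=\E f(\lfloor\mathbf y+\mathbf U\rfloor)$ be the multilinear interpolation of $f$. Then $-1\leq\partial_j\bar f\leq0$ almost everywhere. Put
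\[
\Psi(\mathbf x)=\E\bar f(a\one+\mathbf x+\mathbf Y),\qquad\psi_j=-\partial_j\Psi(0)\geq0,\qquad\xi=L^{-4}.
\]
We first show that the gradient of $\Psi$ is almost constant near the origin:
\begin{equation}\label{eq-grad}
|\partial_j\Psi(\mathbf x)+\psi_j|\leq\xi\psi_j+\text{negligible}\qquad\text{if }\|\mathbf x\|_1\leq L .
\end{equation}
Shifting $\mathbf Y$ by $\mathbf x$ multiplies its density by $e^{W-\tau^2/2}$. Here $W=\kappa\,\mathbf x^{\top}\boldsymbol\Sigma^{-1}\mathbf Y$ is a centered Gaussian with variance $\tau^2\leq\kappa L^2/\eta\leq2L^{-13}$. On the event $|W|\leq\tau L$, this factor is within $\xi$ of $1$. The complementary event has probability at most $2e^{-(L-\tau)^2/2}$ under both laws. Since $-\partial_j\bar f$ takes values in $[0,1]$, \eqref{eq-grad} follows.

Integrating \eqref{eq-grad} along a segment gives, for the same $\mathbf x$,
\begin{equation}\label{eq-lin}
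\Big|\Psi(\mathbf x)-\Psi(0)+\sum_jx_j\psi_j\Big|\leq\xi\sum_j|x_j|\psi_j+\text{negligible}.
\end{equation}
We omit negligible errors in the rest of the proof. By \eqref{eq-lin}, the left side of the lemma is
\begin{equation}\label{eq-left}
\E\Psi(-\mathbf V)\leq\Psi(0)+(1+\xi)(1-5\eta)\sum_jA_{ej}\psi_j .
\end{equation}

For the right side, fix $\mathbf y$, let $\bn=\lfloor\mathbf y+\mathbf U\rfloor$, and let $\phi$ be the fractional part of $y_e$. The variable $n_e$ takes two values and has mean $y_e$. So, for almost every $\mathbf y$,
\[
\E[n_ef(\bn-\one_e)]=y_e\bar f(\mathbf y-\one_e)+\phi(1-\phi)\,\partial_e\bar f(\mathbf y-\one_e)\geq y_e\bar f(\mathbf y-\one_e)+\partial_e\bar f(\mathbf y-\one_e).
\]
Take $\mathbf y=a'\one+\mathbf Y$ and apply Gaussian integration by parts. With $\mathbf x=-\gamma\one-\one_e$, this gives
\[
\frac1{a'}\E\big[n^G_ef(\bn^G-\one_e)\big]\geq\Psi(\mathbf x)+\frac1{a'}\Big(\frac1\kappa\sum_j\Sigma_{ej}\,\partial_j\Psi(\mathbf x)+\partial_e\Psi(\mathbf x)\Big).
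\]
The same inequality holds for $\bn^C$, with $a$ in place of $a'$ and $\mathbf x=-\one_e$. Both points satisfy $\|\mathbf x\|_1\leq3d\leq L$.

Combine the two inequalities with weights $1-\mu$ and $\mu$, and use \eqref{eq-grad}, \eqref{eq-lin} and the definition of $\kappa$. Writing $\delta_{ej}$ for the Kronecker delta, the right side of the lemma is at least
\begin{equation}\label{eq-right}
\Psi(0)+\sum_j\Big[\frac{\zeta+\eta}m+(1-\kappa)\delta_{ej}-\Sigma_{ej}\Big]\psi_j
-\xi\sum_j\Big[\frac dm+(1+\kappa)\delta_{ej}+|\Sigma_{ej}|\Big]\psi_j .
\end{equation}
Substitute the definition of $\boldsymbol\Sigma$. In the difference between \eqref{eq-right} and the bound \eqref{eq-left}, the coefficient of $\psi_j$ is at least
\[
\frac{\eta-2d\xi}m+(\eta-\kappa-3\xi)\delta_{ej}+(\eta-2\xi)A_{ej}\geq0 .
\]
Since every $\psi_j$ is nonnegative, the lemma follows.
\end{proof}

\subsection{The Load and the Subpacketization}
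Average \eqref{eq-out} over $\bn^C$ and \eqref{eq-in} over $\bn^G$. Since $\mu/a=1/\Omega$, Lemma \ref{le-compare} shows that \eqref{eq-hall} holds with a negligible error and with
\[
R=\frac{(1-\mu)\Omega}{a'}=\frac{1-\mu}\mu\cdot\frac1{1-m\gamma/t'} .
\]
On the other hand, $R_d=\frac{1-\mu}\mu\cdot\frac1{1-(d-1)/t}$. By \eqref{eq-margin} and $t'\geq t$,
\[
\frac{m\gamma}{t'}\leq\frac{d-1}t-\frac\eta{2t'},
\]
so $R\leq R_d-K^{-2}$.

Let $\cA$ consist of all possible values of $B(\bn)$ with $\bn$ good. Apply Lemma \ref{le-round} with $\epsilon=K^{-6}$. Since $R\leq K$, this adds only $O(K^{-4})$ to the load. After deleting $K'-K$ columns, we get $\ln F^*(K,\mu,d)\leq\ln|\cA|+O(L)$.

There are at most $s^m$ good vectors. For each of them, the labels in a class can be assigned in at most $b!$ ways. Every resulting set arises from $\prod_jn_j!$ assignments. So $B(\bn)$ has at most
\[
\frac{\ell^{\sum_jn_j}\,(b!)^{dv}}{\prod_jn_j!}
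\]
possible values. For good $\bn$ we have $n_j=(1+O(\eta))a$. Hence $\sum_jn_j$ and $vb=ms$ both equal $(1+O(\eta))t'$. Each of $\ln\ell$, $d\ln b$ and $\ln a$ is $O(L)$. Stirling's formula now gives
\[
\ln|\cA|\leq t'\big(\ln\ell+d(\ln b-1)-(\ln a-1)\big)+O(\eta Lt')
=t\Big(\ln\frac1\mu+1-d\Big)+O(t/L),
\]
where we used $\ell b^d/a=1/\mu$. This completes the proof. \hfill$\square$

\section{Conclusion}\label{sec-conc}
We determined the optimal subpacketization exponent of PDAs in two regimes, and in both it decreases linearly with the loss in gain. The first is $\mu\in\{1/q,1-1/q\}$ with $0<d\leq1$, which covers the interval between the MN and partition schemes. The second is that of small caches and integer $d$, under the conditions of Theorem \ref{th-small}.

Several cases remain unsettled here. For fixed $\mu$ and $d>1$ we have the bound of Theorem \ref{th-lower} but no matching construction. The construction for small caches is limited to integer $d$. Finally, our converse uses \eqref{eq-contain}, so it does not cover multi-shot delivery or coded placement.

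\appendices
\section{Proof of Lemma \ref{le-expose}}\label{app-expose}
The first identity below is the usual likelihood formula for a point process, which we verify directly. Fix $B$ with $w(B)>0$. The function $p\mapsto\ln\Gamma^w_p(B_p)$ starts at $0$ and ends at $\ln w(B)$. At time $U_k$, for $k\in B$, it jumps by $\ln\lambda^w_k(U_k,B_{U_k})$. Between jumps, its derivative is $-\sum_{k\notin B_p}\lambda^w_k(p,B_p)$. Thus
\begin{equation}\label{eq-like}
-\ln w(B)=\Lambda^w(B)-\sum_{k\in B}\ln\lambda^w_k(U_k,B_{U_k}).
\end{equation}
All terms are integrable, because $w(B)(1-p)^K\leq\Gamma^w_p(T)\leq1$ for $T\subseteq B$.

Now let $B$ have law $v$. For any nonnegative functions $\varphi_k$,
\begin{equation}\label{eq-calib}
\E\sum_{k\in B}\varphi_k(U_k,B_{U_k})=\E\int_0^1\sum_{k\notin B_p}\lambda^v_k(p,B_p)\,\varphi_k(p,B_p)\,dp .
\end{equation}
Indeed, both sides equal $\int_0^1\sum_k\sum_{T\not\ni k}p^{|T|}\,\Gamma^v_p(T\cup\{k\})\,\varphi_k(p,T)\,dp$. Taking $\varphi_k=1$ gives $\E\Lambda^v(B)=\E|B|$. Together with \eqref{eq-like} for $v$ and $\E\ln(1-U_k)=-1$, this proves the formula for $H(v)$.

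Put $z_k=\ln(m^w_k(B)/m^v_k(B))$. Subtracting the identities \eqref{eq-like} for $w$ and $v$ gives
\begin{equation}\label{eq-kl}
\kappa=\E\Lambda^w(B)-\E|B|-\E\sum_{k\in B}z_k .
\end{equation}
Apply \eqref{eq-calib} with $\varphi_k=\lambda^w_k/\lambda^v_k$, set to zero where $\lambda^v_k=0$. This gives $\E\sum_{k\in B}e^{z_k}\leq\E\Lambda^w(B)$. Hence $\E\sum_{k\in B}\chi(z_k)\leq\kappa$, where $\chi(z)=e^z-1-z$.

For $z\geq0$ we have $z^2\leq2\chi(z)$. For $z<0$ we have $|z|=\chi(z)+1-e^z$ and $(1-e^z)^2\leq2\chi(z)$. So $|z|\leq\chi(z)+\sqrt{2\chi(z)}$ in both cases. Cauchy--Schwarz yields $\E\sum_{k\in B}|z_k|\leq\Xi$. The last assertion then follows from \eqref{eq-kl}. \hfill$\square$

\section{Proof of Proposition \ref{pro-part}}\label{app-part}
We use the standard character argument for random Cayley graphs; compare \cite{AR}. Take $\cE=\mathbb Z_v\times[\Delta]$, and choose independent uniform elements $g_i(j)\in\mathbb Z_v$ for $i\in[d]$ and $j\in[\Delta]$. Let the classes of $\Pi_i$ be the level sets of $(z,j)\mapsto z+g_i(j)$. They have size $\Delta$, and $\mathbf A\one=d\one$.

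For a character $\chi$ of $\mathbb Z_v$, put $\phi_{i,\chi}(z,j)=\chi(z+g_i(j))/\sqrt m$. Then $\mathbf A=\sum_{i,\chi}\phi_{i,\chi}\phi_{i,\chi}^*$, and vectors belonging to different characters are orthogonal.

For nontrivial $\chi$ and $i\neq i'$, the inner product of $\phi_{i,\chi}$ and $\phi_{i',\chi}$ is an average of $\Delta$ independent centered variables of modulus one. By Hoeffding's inequality, its modulus exceeds $L^{-3}$ with probability at most $4e^{-L^2/4}$. There are at most $2KL^2$ choices of $(\chi,i,i')$, so some choice of the $g_i(j)$ avoids all these events. For each nontrivial $\chi$, the Gram matrix of $\phi_{1,\chi},\ldots,\phi_{d,\chi}$ then has norm at most $1+dL^{-3}\leq1+\eta$. This proves the proposition. \hfill$\square$

\section{Proof of Corollary \ref{co-RS}}\label{app-RS}
Consider a graph as in the definition of $n(T,\theta)$, and trim its matchings to a common size $r\geq\frac n4(1+\frac\theta T)$. Index both rows and symbols by vertices. Put $y$ in cell $(x,k)$ if $xy$ belongs to the $k$-th matching, and put stars elsewhere. Since the matchings are induced and edge-disjoint, this is a PDA with $K=T$, $F=n$ and load at most $1$.

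Its parameter $t=T(1-2r/n)$ is at most $(T-\theta)/2$, so $R_{1-\theta}\geq1$. Also $R_0\leq1$ gives $t\geq(T-1)/2$. Thus $R_0\to1$, and Theorem \ref{th-lower} yields
\[
\ln n\geq\Big(\frac12-o(1)\Big)TJ_1(1-\theta)=\Big(\frac{1+\theta}2-o(1)\Big)T\ln2 .
\]

Conversely, fix $\theta'\in(\theta,1)$. Apply Theorem \ref{th-fixed} with $K=T$, $q=2$ and $d=1-\theta'$. It gives a PDA with
\[
Z\leq F/2,\qquad\frac SF\leq\frac T{T+2\theta'},\qquad\log_2F=\Big(\frac{1+\theta'}2+o(1)\Big)T .
\]
Join each row to the symbols that it contains. This graph has $n=F+S\leq2F$ vertices. By C3, the columns partition its edges into $T$ induced matchings. For large $T$, each matching has size at least
\[
\frac F2\geq\frac n4\Big(1+\frac{\theta'}{T+\theta'}\Big)\geq\frac n4\Big(1+\frac\theta T\Big).
\]
Letting $\theta'\to\theta$ proves the formula.

For $c\in(1,2)$, take $\theta=2/c-1$. If instead $T\sim2\log_2n$ and the matchings have size $n/4+\Omega(n/\log n)$, then the graphs satisfy the definition for some fixed $\theta>0$. This contradicts the formula. \hfill$\square$

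\end{document}
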